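\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]

\begin{document}

\title{Linear Multivariate Count Autoregression without Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study quasi-likelihood inference for the first-order linear multivariate Poisson autoregression, whose components are linked by a copula on their waiting times. Existing theory requires the spectral radius $\rho$ of the sum $A+B$ of the coefficient matrices to be less than one. We treat every value of $\rho$. We assume positive coefficients, a feedback matrix $A$ with spectral radius less than one, a compact parameter set with the true value in its interior, and two explicit identification conditions. The global estimator of $(A,B)$ is then consistent if and only if every eigenvalue $\mu$ of $A+B$ with $|\mu|^2>\rho$ has a one-dimensional eigenspace. When this criterion holds, the estimator is strongly consistent and asymptotically normal, and a single sandwich formula gives valid standard errors for stationary, critical and explosive series. The criterion is automatic if $\rho\le1$ or if there are at most two components. When it fails, the score equations have no consistent root. The intercept is covered only when $\rho<1$.
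\end{abstract}

\noindent
\textbf{Keywords:} copula, explosive process, inconsistency, Kesten--Stigum threshold, martingale, quasi-likelihood, unit root.

\tableofcontents

\section{Introduction}

Vectors of counts recorded over time, such as cases of a disease in several regions or trades in several stocks, are often described by a Poisson autoregression. Such data may fluctuate about a fixed level, drift upwards or grow geometrically. The analyst seldom knows beforehand which of these applies, so it matters whether the usual estimator and its standard errors can be trusted in all three cases.

Three lines of work bear on this question. The first concerns stationary observation-driven models. Doukhan, Fokianos, St{\o}ve and Tj{\o}stheim \cite{DFST} introduced the copula--Poisson autoregression with intensity $\lambda_t=d+A\lambda_{t-1}+BY_{t-1}$. Their Theorem~4.1 states that a local root of the Poisson quasi-score is consistent and asymptotically normal when the spectral norm of $A+B$ is less than one. Debaly and Truquet \cite{DT} showed that an integrable stationary solution exists exactly when the spectral radius $\rho$ of $A+B$ is less than one, and mixing under that condition is proved in \cite{DNT}. Further estimation theory for stationary models is developed in \cite{AF,ArF,DT2,Arm}.

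The second line drops stationarity. Wei and Winnicki \cite{WW} estimate the means of a single-type branching process with immigration in all three regimes, and K\"ormendi and Pap \cite{KP} treat least squares for critical two-type processes. Scalar count models at or near a unit root are studied in \cite{Mi,BC,ALYZ,Lu}. For the scalar GARCH(1,1) model, quasi-likelihood inference on the coefficients other than the intercept is known to survive explosiveness \cite{JR,FZ}. Francq and Zako\"{\i}an \cite{FZ} also show that one variance estimator serves in both regimes, and this is the pattern we follow. We know of no corresponding result for multivariate counts with feedback.

The third line concerns vector autoregressions with homoscedastic noise. There, least squares is inconsistent when an explosive root has several independent eigenvectors; see Nielsen \cite{Ni}, Phillips and Magdalinos \cite{PM}, and Sarkar and Rakhlin \cite{SR}. Scalar results therefore cannot be expected to carry over unchanged.

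We consider the global quasi-maximum likelihood estimator (QMLE) in the linear model of \cite{DFST}. The coefficients are positive, the feedback matrix $A$ has spectral radius less than one, and the compactness and identification conditions of Section~\ref{sec:model} are in force. Our contributions are the following.
\begin{enumerate}
\item We replace the contraction condition of \cite[Thm.~4.1]{DFST} by a condition that is necessary and sufficient for consistent estimation of $(A,B)$ by the QMLE: each eigenvalue $\mu$ of $A+B$ with $|\mu|^2>\rho$ must have geometric multiplicity one. This places no bound on $\rho$.
\item Under this condition we prove strong consistency and asymptotic normality, compute the limiting covariance, and show that the sandwich estimator converges to it in every regime. Up to logarithms, $\rho$ itself is estimated with error at most $1/n$ when $\rho=1$ and $\rho^{-n/2}$ when $\rho>1$.
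\item When the condition fails, which can happen as soon as there are three components, we prove that almost surely neither the QMLE nor any root of the score converges to the true matrices.
\end{enumerate}

We close with a comment on the difficulties. Without stationarity there is no limiting objective function. The quasi-likelihood is not concave in $A$, and its curvature may be bounded in some directions, polynomial in $n$ in others and exponential in the rest. The noise also grows with the process. For this reason the spectrum splits at $|\mu|=\sqrt\rho$, the threshold found by Kesten and Stigum \cite{KS} for multitype branching processes. We use an exact recursion for the filtering error, which compares the quasi-likelihood with a quadratic form on the whole parameter set. The splitting of that form into stable, unit and explosive parts follows Lai and Wei \cite{LW83}. The mechanism behind inconsistency, a random combination of the regressors that depends on future noise, is the one identified in \cite{Ni,PM}.

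Section~\ref{sec:model} gives the model and assumptions. Section~\ref{sec:growth} describes the paths of the process, and Section~\ref{sec:qmle} contains the main theorems. Examples and a discussion follow. All proofs are in the appendix.

\section{Model Assumptions}\label{sec:model}

Let $X_{t,l}=(X_{1,t,l},\ldots,X_{p,t,l})$, $t\in\mathbb Z$, $l\ge1$, be i.i.d.\ vectors with standard exponential coordinates and an unknown copula. Write $r_{ij}$ for the correlation between coordinates $i$ and $j$. Each
\[
N_{i,t}(x)=\max\{m\ge0: X_{i,t,1}+\cdots+X_{i,t,m}\le x\}
\]
is a Poisson process of unit rate. With $N_t(\lambda)=(N_{1,t}(\lambda_1),\ldots,N_{p,t}(\lambda_p))^T$, the linear model of \cite{DFST} is
\begin{equation}\label{model}
Y_t=N_t(\lambda_t),\qquad \lambda_{t+1}=d_0+A_0\lambda_t+B_0Y_t,\qquad t\ge0 .
\end{equation}
Here $\lambda_0$ is a fixed positive vector. A random starting value independent of $N_0,N_1,\ldots$, such as the stationary one, is covered by conditioning. Put $\F_t=\sigma(N_j,\ j\le t)$.

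The parameter is $\theta=(d,\vartheta)$ with $\vartheta=(A,B)$, regarded as a column vector when convenient. It ranges over a compact set $\Theta=\Theta_d\times\Theta_\vartheta$ whose interior contains the true value $\theta_0$. \emph{Throughout $\Theta$, the entries of $d$, $A$ and $B$ are positive and $\varrho(A)<1$}, where $\varrho$ denotes the spectral radius. The last condition ensures that the filter
\[
\lambda_{t+1}(\theta)=d+A\lambda_t(\theta)+BY_t,\qquad \lambda_0(\theta)=\tilde\lambda,
\]
forgets its arbitrary positive starting value $\tilde\lambda$. It does not restrict $B$.

Let $M=A_0+B_0$ and $\rho=\varrho(M)$. By the Perron--Frobenius theorem, $\rho$ is a simple and strictly dominant eigenvalue, with positive eigenvectors satisfying $Mv=\rho v$, $u^TM=\rho u^T$ and $u^Tv=1$. Define
\[
V=\diag(v),\qquad \Gamma=\bigl(r_{ij}\min(v_i,v_j)\bigr)_{i,j=1}^p .
\]
The two identification conditions are:
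\begin{itemize}
\item[(I1)] The matrix $(B_0,A_0B_0,\ldots,A_0^{p-1}B_0)$ has rank $p$.
\item[(I2)] The matrix $\Gamma$ is positive definite.
\end{itemize}
Condition (I1) is Kalman's rank condition, and it holds if $B_0$ is nonsingular. By the Schur product theorem, (I2) holds for every copula with a density, and for all copulas if the $v_i$ are distinct. These conditions are not stated in \cite{DFST}, but Section~\ref{sec:ident} shows that neither can simply be omitted, even for stationary series. The condition that decides consistency is:
\begin{itemize}
\item[(R)] Every eigenvalue $\mu\in\mathbb C$ of $M$ with $|\mu|^2>\rho$ has a one-dimensional eigenspace.
\end{itemize}
It is vacuous when $\rho\le1$. It also holds whenever $p\le2$, since $\rho$ is simple.

\section{Stationarity and Growth}\label{sec:growth}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The letters $c,C,k$ denote positive constants, $q$ a constant in $(0,1)$, and $K$ a finite positive random variable. All of them may change from line to line. The constant $\eta\in(0,1/2)$ is taken sufficiently small.

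The notation $a\preceq b$, or $a=O^*(b)$, means that almost surely
\[
|a|\le(\log n)^k\,b\qquad\text{for all } n\ge n_0,
\]
where $n_0$ is random. \emph{These bounds are uniform:} neither $k$ nor $n_0$ depends on the time $t\le n$, on $\theta\in\Theta$, or on any lag or coefficient vector appearing in the statement.

Put
\[
s_t=u^T\lambda_t,\quad \sigma_t=\sqrt{s_t},\quad \eps_t=Y_t-\lambda_t,\quad e_t=\eps_t/\sigma_t,\quad D_t=\diag(\lambda_t),
\]
with $e_t=0$ for $t<0$. Thus $s_t$ measures the size of the process and $e_t$ is the standardized noise. From \eqref{model},
\begin{equation}\label{var}
\lambda_{t+1}=d_0+M\lambda_t+B_0\eps_t,\qquad s_{t+1}=u^Td_0+\rho s_t+u^TB_0\eps_t .
\end{equation}
For sequences $x$ and $y$ we use
\[
\|x\|^2=\sum_{t=0}^{n-1}\frac{|x_t|^2}{s_t},\qquad \|x\|_*^2=\sum_{t=0}^{n}\frac{|x_t|^2}{s_t},\qquad \langle x,y\rangle=\sum_{t=1}^n x_t^TD_t^{-1}y_t .
\]

\subsection{The Three Regimes}

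The first result explains the form of $\Gamma$.

\begin{Lemma}\label{lem:cov}\rm
The covariance matrix $\Sigma(\lambda)$ of $N_0(\lambda)$ satisfies
\[
|\Sigma_{ij}(\lambda)-r_{ij}\min(\lambda_i,\lambda_j)|\le C(1+|\lambda|^{1/2}).
\]
\end{Lemma}

\begin{Proposition}\label{prop:growth}\rm
The following hold almost surely for model \eqref{model}.
\begin{enumerate}
\item For every $\rho$, we have $|e_t|\le K\log(t+2)$ and
\[
\sigma_t\preceq\sigma_{t-1},\qquad \sigma_{t-j}\preceq(1+j)\sigma_t,\qquad s_t\preceq\lambda_{i,t}(\theta)\preceq s_t .
\]
\item If $\rho<1$, then $s_t\preceq1$. There is a stationary ergodic solution $(Y_t^*,\lambda_t^*)$ with all moments finite, and $|Y_t-Y_t^*|+|\lambda_t-\lambda_t^*|\le Kq^t$.
\item If $\rho=1$, then $s_t\preceq n^2$, $\ n^2\preceq\sum_{t<n}s_t$ and $\sum_{t\le n}1/s_t\preceq n^{1-2\eta}$.
\item If $\rho>1$, then $s_t/\rho^t\to W\in(0,\infty)$, $\ Y_{i,t}/\lambda_{i,t}\to1$, and $K^{-1}\le\lambda_{i,t}(\theta)/\lambda_{i,t}\le K$ for all $t$ and $\theta$.
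\end{enumerate}
\end{Proposition}

The existence and moments of the stationary solution in part 2 are due to \cite[Thm.~4]{DT}.

\subsection{Critical and Explosive Series}

Let $P_-$, $P_\circ$ and $P_+$ be the spectral projections of $M$ for the eigenvalues with $|\mu|^2<\rho$, $|\mu|^2=\rho$ and $|\mu|^2>\rho$, respectively. Put
\[
Q=P_\circ+P_+,\qquad U=M/\sqrt\rho .
\]
Negative powers of $M$ and $U$ are taken on the range of $Q$. If $\rho<1$ then $Q=0$, and if $\rho=1$ then $Q=P_\circ=vu^T$.

After scaling, $P_-\lambda_t$ is close to the stable linear process
\[
g_t=\sum_{j\ge1}\rho^{-j/2}M^{j-1}P_-B_0e_{t-j}.
\]

\begin{Proposition}\label{prop:stable}\rm
Let $\rho\ge1$. Then $\sigma_{t-j}-\rho^{-j/2}\sigma_t\preceq j$. For a suitable $q$, the sequence $\gamma_t=1/\sigma_t+q^t$ satisfies $\sum_{t\le n}\gamma_t^2\preceq n^{1-2\eta}$ and
\begin{equation}\label{approx}
|\lambda_t/s_t-v|+|\Sigma(\lambda_t)/s_t-\Gamma|+|P_-\lambda_t/\sigma_t-g_t|\preceq\gamma_t .
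\end{equation}
For all integers $i,j$,
\begin{equation}\label{white}
\sum_{t=0}^ne_{t-i}e_{t-j}^T-n\Gamma\,1\{i=j\}\preceq(1+|i|+|j|)^2n^{1-\eta}.
\end{equation}
\end{Proposition}

The part $P_+\lambda_t$ is an exponential trend plus a remainder determined by future noise.

\begin{Proposition}\label{prop:expl}\rm
Let $\rho>1$. There is a random vector $Z$ in the range of $P_+$ such that $P_+\lambda_t=M^tZ+R_t$, where almost surely $|R_t|\le K\sigma_t\log(t+2)$, $\|R\|\le K\sqrt n$ and
\begin{equation}\label{endo}
\frac1n\sum_{t=j}^n\frac{R_{t-j}\eps_t^T}{s_t}\longrightarrow-M^{-j-1}P_+B_0\Gamma,\qquad j\ge0 .
\end{equation}
Under (I1), (I2) and (R), the vectors $Z,MZ,\ldots,M^{p-1}Z$ almost surely span the range of $P_+$.
\end{Proposition}

The closest earlier results are the forward representations in \cite{LW83,Ni,PM}, where the noise has bounded variance and the dividing circle has radius one.

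\section{Quasi-Likelihood Inference}\label{sec:qmle}

Given $Y_0,\ldots,Y_n$, the QMLE $\hat\theta=(\hat d,\hat\vartheta)=(\hat d,\hat A,\hat B)$ is any measurable maximizer over $\Theta$ of
\[
l_n(\theta)=\sum_{t=1}^n\sum_{i=1}^p\bigl\{Y_{i,t}\log\lambda_{i,t}(\theta)-\lambda_{i,t}(\theta)\bigr\}.
\]
With $D_t(\theta)=\diag(\lambda_t(\theta))$, the score is
\[
S_n(\theta)=\sum_{t=1}^n\zeta_t(\theta),\qquad \zeta_t(\theta)=\frac{\partial\lambda_t^T(\theta)}{\partial\theta}D_t^{-1}(\theta)\{Y_t-\lambda_t(\theta)\}.
\]
The sandwich estimator is $\hat\Omega_n=n\hat H_n^{-1}\hat G_n\hat H_n^{-1}$, where
\[
\hat H_n=\sum_{t=1}^n\frac{\partial\lambda_t^T(\hat\theta)}{\partial\theta}D_t^{-1}(\hat\theta)\frac{\partial\lambda_t(\hat\theta)}{\partial\theta^T},\qquad \hat G_n=\sum_{t=1}^n\zeta_t(\hat\theta)\zeta_t(\hat\theta)^T .
\]

For a direction $\delta=(\delta_d,\delta_A,\delta_B)$ in the parameter space, put $\delta_M=\delta_A+\delta_B$ and
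\[
x_t(\delta)=\delta_d+\delta_A\lambda_t+\delta_BY_t=\delta_d+\delta_M\lambda_t+\delta_B\eps_t .
\]
Define the linear filter $(F_Ax)_t=\sum_{j=1}^tA^{j-1}x_{t-j}$, and write $F=F_{A_0}$. The filtering error $\Delta_t(\theta)=\lambda_t(\theta)-\lambda_t$ satisfies the exact identities
\begin{equation}\label{error}
\Delta_{t+1}-A\Delta_t=x_t(\theta-\theta_0),\qquad \Delta_t=A^t\Delta_0+\bigl(F_Ax(\theta-\theta_0)\bigr)_t .
\end{equation}

We split each direction as $\delta=\delta'+\delta''$, where
\[
\delta''=0\quad\text{if }\rho<1,\qquad \delta''=(\delta_d,\delta_MQ,0)\quad\text{if }\rho\ge1 .
\]
Then $\delta'$ belongs to the linear space $\T=\{h:h''=0\}$. On $\T$ the information grows like $n$, and we now define its limit.

If $\rho<1$, let $y_t=\sum_{j\ge1}A_0^{j-1}x_{t-j}(h)$ and, with all quantities computed from the stationary solution,
\[
h^THh=\E\bigl(y_t^TD_t^{-1}y_t\bigr),\qquad h^TGh=\E\bigl(y_t^TD_t^{-1}\Sigma(\lambda_t)D_t^{-1}y_t\bigr).
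\]
These are the matrices of \cite[Thm.~4.1]{DFST}. If $\rho\ge1$ and $h\in\T$, let
\[
J_t(h)=\sum_{j\ge1}\rho^{-j/2}A_0^{j-1}(h_Mg_{t-j}+h_Be_{t-j})=\sum_{j\ge1}\Pi_j(h)e_{t-j}.
\]
The second form, obtained by inserting the definition of $g_t$, has nonrandom coefficients that decay geometrically. Set
\begin{equation}\label{HG}
\begin{split}
h^THh&=\sum_{j\ge1}\tr\{V^{-1}\Pi_j(h)\Gamma\Pi_j(h)^T\},\\
h^TGh&=\sum_{j\ge1}\tr\{V^{-1}\Gamma V^{-1}\Pi_j(h)\Gamma\Pi_j(h)^T\}.
\end{split}
\end{equation}
In both cases $H$ and $G$ are symmetric operators on $\T$. The main theorem rests on three lemmas.

\begin{Lemma}\label{lem:T}\rm
Assume (I1) and (I2). Then $H$ and $G$ are positive definite on $\T$. For $h\in\T$, almost surely, $n^{-1}\|x(h)\|^2$ converges to a positive definite quadratic form in $h$, and
\[
\frac1n\langle Fx(h),Fx(h)\rangle\to h^THh,\qquad \frac1n\sum_{t=1}^n\bigl\{(Fx(h))_t^TD_t^{-1}\eps_t\bigr\}^2\to h^TGh .
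\]
Moreover, $n^{-1/2}\langle Fx(h),\eps\rangle\xrightarrow{d}N(0,h^TGh)$.
\end{Lemma}

Let $a_n$ equal $\sqrt n$, $n$ or $\rho^{n/2}$ according as $\rho<1$, $\rho=1$ or $\rho>1$.

\begin{Lemma}\label{lem:geom}\rm
Assume (I1), (I2) and (R). Uniformly in $\delta$, $h\in\T$ and $1\le j\le n$,
\begin{align}
|\delta|+\sqrt n\,|\delta'|+n^{1/2+\eta}|\delta_MQ|+a_n|\delta_Mv|+\|x(\delta'')\|&\preceq\|x(\delta)\|,\label{G1}\\
\langle Fx(h),Fx(\delta'')\rangle&\preceq n^{1/2-\eta}|h|\,\|x(\delta)\|,\label{G2}\\
\sum_{t=j}^nx_{t-j}(\delta)\eps_t^TD_t^{-1}&\preceq j^2\|x(\delta)\|.\label{G3}
\end{align}
\end{Lemma}

\begin{Lemma}\label{lem:pred}\rm
Under (I1), (I2) and (R), $\ \|\Delta(\hat\theta)\|_*+\|x(\hat\theta-\theta_0)\|\preceq1$.
\end{Lemma}

Let $\Omega$ equal $H^{-1}GH^{-1}$ on $\T$ and zero on the orthogonal complement of $\T$. A subscript $\vartheta$ denotes the diagonal block belonging to $(A,B)$.

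\begin{Theorem}\label{thm:main}\rm
Let the model and parameter set be as in Section~\ref{sec:model}, with any $\rho>0$, and assume (I1), (I2) and (R).
\begin{enumerate}
\item $\hat\vartheta-\vartheta_0\preceq n^{-1/2}$ and $\varrho(\hat A+\hat B)-\rho\preceq1/a_n$. In particular, $\hat A$ and $\hat B$ are strongly consistent.
\item $\sqrt n(\hat\vartheta-\vartheta_0)\xrightarrow{d}N(0,\Omega_\vartheta)$.
\item Almost surely, $\hat H_n$ is eventually invertible and $\hat\Omega_{n,\vartheta}\to\Omega_\vartheta$. The diagonal blocks of $\Omega_\vartheta$ belonging to $A$ and to $B$ are both nonsingular. Hence the $t$-ratio of every entry of $\hat A$ and $\hat B$ is asymptotically standard normal.
\end{enumerate}
If $\rho<1$, these conclusions hold for the whole vector $\theta$, and $\Omega$ is nonsingular.
\end{Theorem}

For $\rho\ge1$ the normal limit is concentrated on the subspace $\{(h_A+h_B)Q=0\}$. By \eqref{HG}, it depends on the copula only through the correlations $r_{ij}$ of the waiting times.

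\begin{Remark}\rm
The intercept has to be left out when $\rho>1$. Take the independence copula and two models that differ only in $d$. Along any data sequence their intensities differ by a bounded amount, so the increments of the log-likelihood ratio have conditional mean and variance $O(1/s_t)$. These are summable under either model. The two laws of the infinite sequence are therefore equivalent, and no estimator of $d$ is consistent at both points.
\end{Remark}

The next theorem shows that (R) is necessary, both for the global maximizer and for local roots of the kind considered in \cite{DFST}.

\begin{Theorem}\label{thm:incons}\rm
In the setting of Section~\ref{sec:model}, assume (I1) and (I2), and suppose that (R) fails. Almost surely there is an $\epsilon>0$ such that, for all large $n$,
\begin{enumerate}
\item $|\hat A+\hat B-M|>\epsilon$;
\item the equation $S_n(\theta)=0$ has no solution in $\Theta$ with $|A-A_0|+|B-B_0|\le\epsilon$.
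\end{enumerate}
\end{Theorem}

\section{Examples}

\subsection{A Closed Form for the Covariance}

In Theorem~\ref{thm:main}, suppose that every eigenvalue of $M$ satisfies $|\mu|^2\ge\rho$. Then $Q=I$, and $\T$ consists of the directions $(0,-\Psi,\Psi)$. Put
\[
\Xi(L)=\sum_{j\ge1}\rho^{-j}(A_0^{j-1})^TLA_0^{j-1},\qquad \Xi_1=\Xi(V^{-1}),\qquad \Xi_2=\Xi(V^{-1}\Gamma V^{-1}).
\]
In the coordinates $\vect\Psi$, the forms \eqref{HG} have matrices $\Gamma\otimes\Xi_1$ and $\Gamma\otimes\Xi_2$. Hence
\[
\sqrt n\,\vect(\hat B-B_0)\xrightarrow{d}N\bigl(0,\ \Gamma^{-1}\otimes\Xi_1^{-1}\Xi_2\Xi_1^{-1}\bigr),
\]
while $\sqrt n(\hat A+\hat B-M)\to0$ almost surely.

\subsection{Exchangeable Components}\label{sec:exch}

Let $\mathbf 1$ be the vector of ones. Take a copula with a density and
\[
A_0=aI+a'\mathbf 1\mathbf 1^T,\qquad B_0=bI+b'\mathbf 1\mathbf 1^T,
\]
with positive $a,a',b,b'$ and $a+pa'<1$. Then (I1) and (I2) hold. The eigenvalue $\mu=a+b$ has $p-1$ independent eigenvectors, and $\rho=\mu+p(a'+b')$.

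For $p=2$, Theorem~\ref{thm:main} applies whatever the size of $b$ and $b'$. For $p\ge3$, the QMLE with unrestricted matrices is consistent exactly when
\[
\mu(\mu-1)\le p(a'+b').
\]
For instance, let $p=3$, $a=0.3$ and $a'=b'=0.01$. If $b=0.75$, then $\rho=1.11$ and $\mu^2=1.1025$. The QMLE is consistent although $\mu$ is a repeated root outside the unit circle. If $b=0.9$, then $\rho=1.26$ and $\mu^2=1.44$, and the QMLE is inconsistent.

\subsection{The Identification Conditions}\label{sec:ident}

Let $\rho<1$, and suppose that $w^T\lambda_t^*$ equals a constant $\kappa$ for some $w\ne0$. For every small vector $y$, the parameter $(d_0-\kappa y,\,A_0+yw^T,\,B_0)$ then generates the same stationary process. Thus $A_0$ is not identified and $H$ is singular.

This happens whenever (I1) fails, as is seen by taking $w^TA_0^jB_0=0$ for all $j$. It also happens for the matrices of Section~\ref{sec:exch} with $p=2$, equal intercepts and the comonotone copula, since the two components then coincide. In that example (I1) holds and (I2) fails.

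\section{Discussion}

Under the assumptions of Section~\ref{sec:model}, inference on the entries of $A$ and $B$ needs no preliminary test of stationarity. The only obstruction is the failure of (R). The exceptional parameters form a Lebesgue null set, but this set contains simple symmetric models.

Our results are pointwise in $\theta_0$, and we claim no uniformity near that set or near $\rho=1$. We have not treated zero coefficients, feedback matrices with $\varrho(A)\ge1$, the intercept at $\rho=1$, or the log-linear model of \cite{DFST}. It would also be of interest to know whether the forward instruments of \cite{PM} can be adapted to restore consistency when (R) fails.

\clearpage
\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\theLemma}{A-\arabic{Lemma}}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{Lemma}{0}
\setcounter{subsection}{0}
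\section*{Appendix}

We use four elementary facts throughout.
\begin{itemize}
\item By positivity, each $\lambda_{i,t+1}$ lies between constant multiples of $1+|\lambda_t|+|Y_t|$. Hence $s_t\ge c$, $\ cs_t\le\lambda_{i,t}\le Cs_t$ and $|\langle x,y\rangle|\le C\|x\|_*\|y\|_*$.
\item The Poisson moment generating function gives $\E(\exp|e_{i,t}|\mid\F_{t-1})\le C$. In particular, each conditional moment of $e_t$ is bounded.
\item By compactness and telescoping, $|A^j|\le Cq^j$ and $|A^j-\tilde A^j|\le Cq^j|A-\tilde A|$ on $\Theta$.
\item The rank in (I1) is unchanged if $A_0$ is replaced by $M$ or $U$. Under (I1), therefore, $w^TB_0\ne0$ for every left eigenvector $w$ of $M$.
\end{itemize}
The next lemma is a version of the self-normalized bound of Lai and Wei \cite{LW82}, made uniform in an extra index.

\begin{Lemma}\label{lem:mart}\rm
Let $\xi_t$ be real martingale differences with $\E(\xi_t^2\mid\F_{t-1})\le C$. For $j\ge0$, let $z_t^{(j)}$ be $\F_{t-1}$-measurable vectors of a fixed dimension with $z_t^{(j)}\preceq n^k$. Uniformly in the vector $a$, in $j$ and in $m\le n$,
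\[
\sum_{t=0}^ma^Tz_t^{(j)}\xi_t\preceq(1+j)\Bigl\{|a|^2+\sum_{t=0}^m(a^Tz_t^{(j)})^2\Bigr\}^{1/2}.
\]
\end{Lemma}

\noindent\emph{Proof.} Fix $j$ and omit it from the notation. Put
\[
w_m=\sum_{t\le m}z_t\xi_t,\qquad \Lambda_m=I+\sum_{t\le m}z_tz_t^T,\qquad \ell_m=1+\log\det\Lambda_m,
\]
and $\chi_m=w_m^T\Lambda_m^{-1}w_m$. Since
\[
z_m^T\Lambda_m^{-1}z_m=1-\det\Lambda_{m-1}/\det\Lambda_m\le\ell_m-\ell_{m-1},
\]
we have $\E(\chi_m\mid\F_{m-1})\le\chi_{m-1}+C(\ell_m-\ell_{m-1})$. Hence $\chi_m/\ell_m^2+C/\ell_m$ is a nonnegative supermartingale starting from $C$. It ever exceeds $(1+j)^2$ with probability at most $C/(1+j)^2$. By the Borel--Cantelli lemma, $\chi_m\le K(1+j)^2\ell_m^2$ for all $j$ and $m$. Finally, $\ell_m\preceq1$ and $(a^Tw_m)^2\le\chi_m\,a^T\Lambda_ma$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:cov}}

Omit the time index. Each $\tau_i=N_i(\lambda_i)+1$ is an integrable stopping time for the sequence of waiting-time vectors. Let
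\[
m_i=\sum_{l\ge1}1\{\tau_i\ge l\}(X_{i,l}-1).
\]
Orthogonality of martingale increments gives $\E m_im_j=r_{ij}\E\min(\tau_i,\tau_j)$, and in particular $\E m_i^2=\lambda_i+1$. The overshoot $\sum_{l\le\tau_i}X_{i,l}-\lambda_i$ is standard exponential, and $N_i(\lambda_i)-\lambda_i+m_i$ equals this overshoot minus one. It therefore has $L^2$ norm one. The Cauchy--Schwarz inequality and $\E|\tau_i-\lambda_i|\le1+\sqrt{\lambda_i}$ complete the proof.

\subsection{Proof of Proposition \ref{prop:growth}}

\emph{Part 1.} The bound on $e_t$ follows from its exponential moment and the Borel--Cantelli lemma. By \eqref{var},
\begin{equation}\label{sqrt}
|\sigma_{t+1}-\sqrt\rho\,\sigma_t|\le\frac{|s_{t+1}-\rho s_t|}{\sqrt\rho\,\sigma_t}\le C(1+|e_t|).
\end{equation}
Thus $\sigma_t\preceq\sigma_{t-1}$. If $\rho<1$, forward iteration gives $\sigma_t\preceq1$. If $\rho\ge1$, backward iteration gives $\sigma_{t-j}-\rho^{-j/2}\sigma_t\preceq j$. In both cases $\sigma_{t-j}\preceq(1+j)\sigma_t$. Next, for $t\ge1$,
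\begin{equation}\label{twosided}
c(1+u^TY_{t-1})\le\lambda_{i,t}(\theta)\le C+C\sum_{j=1}^tq^j|Y_{t-j}| .
\end{equation}
We have $|Y_t|\preceq s_t$. Also $s_t\le u^TY_t+C|e_t|\sigma_t$, so that $s_t\le2u^TY_t+C|e_t|^2$. These bounds and \eqref{twosided} give $s_t\preceq\lambda_{i,t}(\theta)\preceq s_t$.

\emph{Part 2.} Theorem~4 of \cite{DT} states that, for $\rho<1$, the model has a unique integrable stationary solution that is a function of $N_t,N_{t-1},\ldots$, and that this solution has all moments. It is ergodic, being a function of an i.i.d.\ sequence. Both solutions use the same $N_t$, so
\[
\E(|Y_{i,t}-Y_{i,t}^*|\mid\F_{t-1})=|\lambda_{i,t}-\lambda_{i,t}^*| .
\]
The vector $w_t$ with entries $\E|\lambda_{i,t}-\lambda^*_{i,t}|$ therefore satisfies $w_{t+1}\le Mw_t$ entrywise. Markov's inequality and the Borel--Cantelli lemma give the claim.

\emph{Part 3.} By \eqref{sqrt}, $\sigma_t\preceq n$. Let $\kappa=u^Td_0>0$ and $L_n=\sum_{t<n}s_t$. By \eqref{var} and Lemma~\ref{lem:mart}, $s_t=s_0+\kappa t+O^*(\sqrt{L_n})$ for $t\le n$. Summing gives $n^2\preceq L_n+n\sqrt{L_n}$, and hence $n^2\preceq L_n$.

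Write $s_{t+1}=s_t(1+\xi)$. Given $\F_{t-1}$, the variable $\xi$ has mean $\kappa/s_t$ and second moment at most $C/s_t$. For $0<\alpha<1$ and $\xi>-1$,
\[
(1+\xi)^\alpha\ge\frac{1+\xi}{1+(1-\alpha)\xi}\ge1+\alpha\xi-(1-\alpha)\xi^2 .
\]
For $\alpha$ close to one, it follows that $\E(s_{t+1}^\alpha-s_t^\alpha\mid\F_{t-1})\ge c/s_t$. Therefore
\[
\E\sum_{t\le n}1/s_t\le C(\E s_{n+1})^\alpha\le Cn^\alpha .
\]
The Borel--Cantelli lemma along $n=2^m$ and monotonicity give $\sum_{t\le n}1/s_t\preceq n^\alpha$.

\emph{Part 4.} By \eqref{sqrt}, $\rho^{-t/2}\sigma_t$ has a finite limit $\sqrt W$, and
\[
|\sigma_t-\sqrt W\rho^{t/2}|\le C\sum_{j\ge0}\rho^{-j/2}(1+|e_{t+j}|).
\]
Hence $P(W=0\mid\F_{t-1})\le C/\sigma_t$. The left side converges to $1\{W=0\}$ by L\'evy's theorem. The sequence $\sigma_t$ is unbounded, because for $t\ge1$ the count $Y_{1,t}$ dominates the i.i.d.\ Poisson variable $N_{1,t}(d_{0,1})$. So $W>0$. The other two claims follow from the bound on $e_t$ and \eqref{twosided}.

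\medskip
We record a consequence of part 1 and \eqref{error}. Uniformly in $\theta\in\Theta$ and in the sequence $x$,
\begin{equation}\label{filter}
\begin{gathered}
\|F_Ax\|_*\preceq\|x\|,\qquad \|(F_A-F)x\|_*\preceq|A-A_0|\,\|x\|,\\
\|x(\theta-\theta_0)\|\preceq\|\Delta(\theta)\|_* .
\end{gathered}
\end{equation}
If $\rho>1$, part 4 allows the logarithmic factors in \eqref{filter} to be replaced by $K$.

\subsection{Proof of Proposition \ref{prop:stable}}

The claims on $\sigma_{t-j}$ and $\sum\gamma_t^2$ follow from the preceding proof. Iterating \eqref{var},
\begin{equation}\label{iterate}
\lambda_t=M^t\lambda_0+\sum_{j=1}^tM^{j-1}(d_0+\sigma_{t-j}B_0e_{t-j}).
\end{equation}
Since $|M^jP_-|\le C(q\sqrt\rho)^j$, we obtain
\[
P_-\lambda_t/\sigma_t-g_t\preceq\sigma_t^{-1}\sum_{j=0}^t(1+j)(q\sqrt\rho)^j .
\]
The right side is at most $C/\sigma_t$ if $\rho=1$, and it decays geometrically if $\rho>1$.

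Next, $\lambda_t-s_tv=(I-vu^T)\lambda_t$. If $\rho=1$, this equals $P_-\lambda_t\preceq\sigma_t$. If $\rho>1$, choose $q\in(\rho^{-1/2},1)$ with $|M^j(I-vu^T)|\le C(q\rho)^j$. Then \eqref{iterate} gives $\lambda_t-s_tv\preceq(q\rho)^t$. Together with Lemma~\ref{lem:cov}, this proves \eqref{approx}.

For $j=0$ and $i\ge1$, \eqref{white} follows from Lemma~\ref{lem:mart} with $z_t^{(i)}=e_{t-i}$. For $i=j=0$, apply that lemma to the entries of $e_te_t^T-\Sigma(\lambda_t)/s_t$, and use \eqref{approx} and $\sum_{t\le n}\gamma_t\preceq n^{1-\eta}$. All other cases reduce to these by transposing and shifting the range of summation. The shift changes at most $2(|i|+|j|)$ terms, each bounded by $K\log^2(n+|i|+|j|+2)$.

\subsection{Proof of Proposition \ref{prop:expl}}

We have $|M^{-i}P_+|\le C(q/\sqrt\rho)^i$ and $\sigma_{t+i}\le K\rho^{i/2}\sigma_t$. By \eqref{var}, $Z=\lim M^{-t}P_+\lambda_t$ exists and
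\[
R_t=-\sum_{i\ge0}M^{-i-1}P_+(d_0+B_0\eps_{t+i}),\qquad \frac{|R_t|}{\sigma_t}\le K\sum_{i\ge0}q^i(1+|e_{t+i}|).
\]
Since $\sum_{t\le n}|e_t|^2\le Kn$ by \eqref{white}, both bounds on $R$ follow.

Insert the series in the left side of \eqref{endo}. The $i$th term is at most $Kq^i\sqrt{1+i}$, uniformly in $n$. As $\sigma_{t-j+i}/\sigma_t\to\rho^{(i-j)/2}$, \eqref{white} shows that this term tends to $-M^{-j-1}P_+B_0\Gamma$ if $i=j$, and to zero otherwise. Dominated convergence gives \eqref{endo}.

The span of $Z,\ldots,M^{p-1}Z$ is invariant under $M$. If it is a proper subspace of the range of $P_+$, then some complex left eigenvector $w$, whose eigenvalue satisfies $|\mu|^2>\rho$, has $w^TZ=0$. Under (R) there are finitely many such eigenvectors up to scale, so we may fix a nonrandom $w$.

On the event $\{w^TZ=0\}$ we have $w^T\lambda_t/\sigma_t=w^TR_t/\sigma_t=O(\log t)$. The martingale $\sum_{t\ge1}t^{-1}(w^T\lambda_t/\sigma_t)e_t$ thus has finite predictable variation on this event, and it converges there. Kronecker's lemma gives $n^{-1}\sum_{t\le n}w^TR_t\eps_t^T/s_t\to0$. By \eqref{endo}, however, the limit is $-\mu^{-1}w^TB_0\Gamma$, which is nonzero under (I1) and (I2). The event therefore has probability zero.

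\subsection{Proof of Lemma \ref{lem:T}}

Fix $h\in\T$ and put $\chi_t=(Fx(h))_t^TD_t^{-1}\eps_t$. In each of two cases we prove the first two limits, positive definiteness, and
\begin{equation}\label{condvar}
n^{-1}\sum_{t=1}^n\E(\chi_t^2\mid\F_{t-1})\to h^TGh .
\end{equation}

\emph{The case $\rho\ge1$.} For any sequence $x$, Proposition~\ref{prop:stable} gives
\begin{equation}\label{filterapprox}
\frac{(Fx)_t}{\sigma_t}-\sum_{j=1}^t\rho^{-j/2}A_0^{j-1}\frac{x_{t-j}}{\sigma_{t-j}}\preceq\frac1{\sigma_t}\sum_{j=1}^tq^j\frac{|x_{t-j}|}{\sigma_{t-j}} .
\end{equation}
Here $x_t(h)=h_MP_-\lambda_t+h_B\eps_t$. By \eqref{approx} and \eqref{filterapprox},
\begin{equation}\label{replace}
\begin{gathered}
x_t(h)/\sigma_t\approx h_Mg_t+h_Be_t,\qquad (Fx(h))_t/\sigma_t\approx J_t(h),\\
s_tD_t^{-1}\approx V^{-1},\qquad \Sigma(\lambda_t)/s_t\approx\Gamma .
\end{gathered}
\end{equation}
The sign $\approx$ means that both sides are $O^*(1)$ and that the squared differences sum to $O^*(n^{1-2\eta})$ over $t\le n$. The required limits now follow from \eqref{white}.

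The limit of $n^{-1}\|x(h)\|^2$ is
\[
\tr(h_B\Gamma h_B^T)+\sum_{j\ge1}\rho^{-j}\tr\bigl\{h_MM^{j-1}B_0\,\Gamma\,(h_MM^{j-1}B_0)^T\bigr\},
\]
where we used $h_M=h_MP_-$. By (I1) and (I2), it vanishes only for $h=0$. If $h^THh=0$ or $h^TGh=0$, then all $\Pi_j(h)$ vanish. Comparing coefficients in $\sqrt\rho\,J_{t+1}-A_0J_t=h_Mg_t+h_Be_t$ shows that the displayed form then vanishes too, so $h=0$.

\emph{The case $\rho<1$.} The squared $L^2$ distance between $N_0(\lambda)-\lambda$ and $N_0(\lambda^*)-\lambda^*$ is $\sum_i|\lambda_i-\lambda_i^*|$. Hence
\[
|\Sigma(\lambda)-\Sigma(\lambda^*)|^2\le C|\lambda-\lambda^*|(|\lambda|+|\lambda^*|).
\]
By Proposition~\ref{prop:growth}, all the summands in question differ from their stationary versions by geometrically small amounts. The ergodic theorem gives the limits.

To prove positive definiteness we work with the stationary solution. Let $\mathcal O$ be the set of positive $\lambda$ with $u^T\lambda\ge1$ for which $\Sigma(\lambda)-(u^T\lambda)\Gamma/2$ is positive semidefinite. By Lemma~\ref{lem:cov} and (I2), $\mathcal O$ contains all large $\lambda$ whose direction is close to that of $v$. The direction of $M^t\lambda$ tends to that of $v$ uniformly in positive $\lambda$. For fixed $t$, the conditional second moment of $\lambda_t-M^t\lambda_0$ given $\lambda_0$ is $O(1+|\lambda_0|)$. Also, $\lambda_0$ has unbounded support. Consequently, for some fixed $m$, the event
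\[
\mathcal E=\{\lambda_m,\ldots,\lambda_{m+p+1}\in\mathcal O\}
\]
satisfies $P(\mathcal E\mid|\lambda_0|>L)\to1$ as $L\to\infty$.

Let $h\ne0$ and $t=m+p$. Put $\Psi_0=h_B$ and $\Psi_j=h_MM^{j-1}B_0$ for $1\le j\le p$. If all these matrices vanish, then (I1) gives $x_t(h)=h_d\ne0$. Otherwise let $\Psi_j$ be the first nonzero one. By \eqref{var}, $x_t(h)-\Psi_j\eps_{t-j}$ is $\F_{t-j-1}$-measurable. On $\{\lambda_{t-j}\in\mathcal O\}$,
\[
P(x_t(h)\ne0\mid\F_{t-j-1})\ge\frac{\{\E(|x_t(h)|^2\mid\F_{t-j-1})\}^2}{\E(|x_t(h)|^4\mid\F_{t-j-1})}\ge c .
\]
In either case, taking $L$ large shows that $\mathcal E\cap\{x_t(h)\ne0\}$ has positive probability. On this event $\Sigma(\lambda_t)$ and $\Sigma(\lambda_{t+1})$ are positive definite. Moreover $y_t$ and $y_{t+1}$ are not both zero, since $y_{t+1}-A_0y_t=x_t(h)$. All three forms are therefore positive at $h$.

\emph{Conclusion.} In both cases the $\chi_t$ are square integrable martingale differences with $\E(\chi_t^4\mid\F_{t-1})\preceq1$. In view of \eqref{condvar}, the martingale strong law gives $n^{-1}\sum\chi_t^2\to h^TGh$. The conditional Lindeberg condition also holds, so the central limit theorem \cite[Cor.~3.1]{HH} gives the last claim.

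\subsection{Proof of Lemma \ref{lem:geom}}

Put $x_t^\flat(\delta)=x_t(\delta)-\delta_MP_+\lambda_t$. By \eqref{iterate} and Proposition~\ref{prop:growth}, the vectors
\[
\bigl(1,\ (I-P_+)\lambda_{t-j},\ \eps_{t-j}\bigr)/\sigma_t,\qquad 1\le j\le t,
\]
are $O^*(n^k)$, and they are $\F_{t-1}$-measurable. Lemma~\ref{lem:mart} with $\xi_t=\sigma_t\eps_{i,t}/\lambda_{i,t}$ gives, without using (R),
\begin{equation}\label{flat}
\sum_{t=j}^nx^\flat_{t-j}(\delta)\eps_t^TD_t^{-1}\preceq j^2\bigl(|\delta|+\|x^\flat(\delta)\|\bigr).
\end{equation}
If $\rho<1$, then $Q=0$ and $\delta''=0$, so the lemma follows from \eqref{flat} and Lemma~\ref{lem:T}.

From now on let $\rho\ge1$. Consider sequences $f_t=b+\Psi\lambda_t$ with $\Psi=\Psi Q$, and put
\[
\nu=|b|+|\Psi|+\|f\|,\qquad T_n=\sum_{t<n}1/s_t .
\]
Steps 1--4 prove that, uniformly in $b$ and $\Psi$,
\begin{equation}\label{fast}
n^{1/2+\eta}|\Psi|+a_n|\Psi v|+\sqrt{T_n}\,|b|+\|\Psi P_\circ\lambda\|+\sum_{t<n}\frac{|\Psi P_+\lambda_t|}{\sigma_t}\preceq\nu .
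\end{equation}

\emph{Step 1: the critical case.} If $\rho=1$, then $\Psi=\Psi vu^T$ and $f_t=b+s_t\Psi v$. With $L_n=\sum_{t<n}s_t$,
\begin{align*}
\|f\|^2&=T_n|b|^2+2n\,b^T\Psi v+L_n|\Psi v|^2\\
&\ge T_n|b|^2+\tfrac12L_n|\Psi v|^2-2n^2|b|^2/L_n .
\end{align*}
Since $n^2\preceq L_n$, \eqref{fast} follows. In Steps 2--4 we take $\rho>1$.

\emph{Step 2: eigenvalues with $|\mu|^2>\rho$.} Let $\phi_t=\Psi M^tZ$. On the range of $P_+$, the Cayley--Hamilton theorem gives $U^{-j}=\sum_{i=1}^pc_{ij}U^{-i}$ for $j\ge1$. The coefficients evolve by the companion matrix of $U^{-1}$ on that space, whose spectral radius is less than one, so $|c_{ij}|\le Cq^j$. Since $|\phi_t|/\sigma_t$ is within a factor $K$ of $|\Psi U^tZ|$, for $n\ge p$ we have
\begin{equation}\label{ell1}
\sum_{t<n}\frac{|\phi_t|}{\sigma_t}\le K\sum_{i=1}^p|\Psi U^{n-i}Z|\le K\|\phi\| .
\end{equation}
This bound does not use (R).

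Under (R), the vectors $U^{-1}Z,\ldots,U^{-p}Z$ span the range of $P_+$ by Proposition~\ref{prop:expl}. Hence $|\Psi U^nP_+|\le K\|\phi\|$, which implies
\[
\rho^{n/2}|\Psi v|\le K\|\phi\|,\qquad |\Psi P_+|\le Kq^n\|\phi\| .
\]
In particular $\sum_{t<n}|\Psi R_t|/\sigma_t=o(1)\|\phi\|$, uniformly in $\Psi$. As $\Psi P_+\lambda=\phi+\Psi R$, we conclude that for large $n$
\begin{equation}\label{plus}
q^{-n}|\Psi P_+|+\rho^{n/2}|\Psi v|+\sum_{t<n}\frac{|\Psi P_+\lambda_t|}{\sigma_t}\le K\|\Psi P_+\lambda\| .
\end{equation}

\emph{Step 3: eigenvalues with $|\mu|^2=\rho$.} Put $z_t=P_\circ\lambda_t/\sigma_t$. Since $|U^jP_\circ|\le C(1+j)^p$, \eqref{iterate} shows that $z_t$ grows at most polynomially. The ratio $\sigma_t/\sigma_{t+1}$ tends to $\rho^{-1/2}$ geometrically fast. Therefore
\begin{equation}\label{unit}
z_{t+1}=Uz_t+\rho^{-1/2}P_\circ B_0e_t+o_t,\qquad \sum_t|o_t|<\infty .
\end{equation}
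Let $a$ be a unit vector with $a^T=a^TP_\circ$, and let $m=\lfloor n^\beta\rfloor$ for a small $\beta>0$. For $m\le t<n$ write $a^Tz_t=y_t+y_t'+y_t''$, where
\[
y_t=\rho^{-1/2}\sum_{j=1}^ma^TU^{j-1}B_0e_{t-j},\qquad y_t'=a^TU^mz_{t-m},\qquad \sum_t|y_t''|\le Km^k .
\]
The variable $y_t'$ is $\F_{t-m-1}$-measurable. Applying Lemma~\ref{lem:mart} for each $j\le m$, we get
\[
\sum_ty_ty_t'\preceq m^k\Bigl\{1+\Bigl(\sum_t(y_t')^2\Bigr)^{1/2}\Bigr\}.
\]
Hence $\sum_t(y_t+y_t')^2\ge\sum_ty_t^2-O^*(m^k)$. By \eqref{white} and (I2),
\[
\sum_ty_t^2\ge cn\sum_{j=0}^{m-1}|a^TU^jB_0|^2-O^*(m^kn^{1-\eta}).
\]
By (I1), applied to blocks of $p$ consecutive terms, the sum on the right is at least $c\sum_{j=0}^{m-p}|a^TU^j|^2$.

This last sum is at least $cm$ for large $m$. Indeed, the component $\tilde a$ of $a$ in some generalized eigenspace of $U^T$ has norm at least $c$, and $|a^TU^j|\ge c|\tilde a^TU^j|$. The eigenvalue has modulus one, so $|\tilde a^TU^j|=|\pi(j/m)|$ for a vector polynomial $\pi$ of degree less than $p$ with $|\pi(0)|=|\tilde a|$. On this finite-dimensional space of polynomials, the forms $m^{-1}\sum_{j=0}^{m-p}|\pi(j/m)|^2$ converge to $\int_0^1|\pi|^2$, which is positive definite. They thus eventually exceed $c|\pi(0)|^2$.

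Choose $\beta$ so small that all the error terms are $o(n)$. Then $\|a^T\lambda\|^2\ge cn^{1+\beta}$ for large $n$, uniformly in $a$. Taking $\eta\le\beta/2$ and arguing row by row,
\begin{equation}\label{circ}
n^{1/2+\eta}|\Psi P_\circ|\le C\|\Psi P_\circ\lambda\| .
\end{equation}

\emph{Step 4: separating the two parts.} On the range of $Q$, the projection $P_+$ is a polynomial of degree less than $p$ in $M$, and also one in $M^{-1}$. By \eqref{var}, $Q\lambda_{t\pm i}-M^{\pm i}Q\lambda_t\preceq\sigma_t$ for $0\le i<p$. Up to an error $O^*(|\Psi|\sigma_t)$, the vector $\Psi P_+\lambda_t$ is therefore a fixed linear combination of the $\Psi\lambda_{t+i}$, and also one of the $\Psi\lambda_{t-i}$. Use the first representation for $t\le n/2$ and the second for $t>n/2$. This gives, without using (R),
\begin{equation}\label{sep}
\|\Psi P_+\lambda\|+\|\Psi P_\circ\lambda\|\preceq\|\Psi\lambda\|+\sqrt n\,|\Psi| .
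\end{equation}
By \eqref{plus} and \eqref{circ}, the left side is at least $K^{-1}n^{1/2+\eta}|\Psi|$, so it absorbs the last term. Since $T_n\le K$ and $\|\Psi\lambda\|\le\|f\|+K|b|$, we obtain \eqref{fast}.

\emph{Step 5: correlation with the noise.} Let $\rho\ge1$. We claim that, for $1\le i,j\le n$,
\begin{equation}\label{cross}
\sum_{t=i}^n\frac{f_{t-i}}{\sigma_{t-i}}e_{t-j}^T\preceq(i+j)^kn^{1/2-\eta}\nu .
\end{equation}
The part $\Psi P_+\lambda_t$ of $f_t$ contributes $O^*(\nu)$ by \eqref{fast}. The other two parts of $f_t/\sigma_t$ have the form $\Phi z_t$, with
\[
(\Phi,z_t,\bar U)=(\Psi,\ P_\circ\lambda_t/\sigma_t,\ UP_\circ)\qquad\text{or}\qquad(b,\ 1/\sigma_t,\ \rho^{-1/2}).
\]
Set $z_t=0$ for $t<0$ and $\omega_t=z_t-\bar Uz_{t-1}$. In the first case $\omega_t\preceq1$, by \eqref{unit} if $\rho>1$, and by \eqref{sqrt} and $z_t=\sigma_tv$ if $\rho=1$. In the second case $\omega_t\preceq1/s_t$ by \eqref{sqrt}. In both cases, \eqref{fast} and $T_n\preceq n^{1-2\eta}$ give
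\[
\sum_{t<n}|\Phi z_t|^2\preceq\nu^2,\qquad |\Phi|\sum_{t<n}|\omega_t|\preceq n^{1/2-\eta}\nu .
\]
Iterating the recursion for $z_t$, we deduce
\[
\sum_{t\le n}|\Phi z_{t-i}-\Phi\bar U^jz_{t-i-j}|\preceq j^{p+1}n^{1/2-\eta}\nu .
\]
We may thus replace $\Phi z_{t-i}$ by $\Phi\bar U^jz_{t-i-j}$ in \eqref{cross}. The new sequence has $\ell^2$ norm $O^*(j^{p+1}n^{1/2-\eta}\nu)$, and $z_{t-i-j}$ is $\F_{t-j-1}$-measurable. Lemma~\ref{lem:mart}, with time index $t-j$, proves \eqref{cross}.

\emph{Step 6: conclusion.} For $h\in\T$,
\begin{equation}\label{orth}
\Bigl|\sum_{t<n}\frac{x_t(h)^Tf_t}{s_t}\Bigr|+|\langle Fx(h),Ff\rangle|\preceq n^{1/2-\eta}|h|\nu .
\end{equation}
To see this, make the replacements \eqref{replace} and then apply \eqref{filterapprox} to $f$. By the Cauchy--Schwarz inequality and \eqref{filter}, the errors are $O^*(n^{1/2-\eta}|h|\,\|f\|)$. What remains is a combination of the sums \eqref{cross} with coefficients bounded by $C|h|q^{i+j}$.

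Now take $f=x(\delta'')$ and $h=\delta'$. Lemma~\ref{lem:T} and \eqref{orth} give
\[
\|x(\delta)\|^2+C|\delta|^2\ge cn|\delta'|^2+\tfrac12\nu^2-o(1)\sqrt n\,|\delta'|\nu .
\]
So $\sqrt n|\delta'|+\nu\le C(|\delta|+\|x(\delta)\|)$ for large $n$. With \eqref{fast}, this yields
\[
|\delta_A|+|\delta_B|\preceq n^{-1/2}(|\delta|+\|x(\delta)\|).
\]
Since $|\delta_d|\le|x_0(\delta)|+K(|\delta_A|+|\delta_B|)$, it follows that $|\delta|\preceq\|x(\delta)\|$. Therefore $\sqrt n|\delta'|+\nu\preceq\|x(\delta)\|$, and \eqref{fast} and \eqref{orth} give \eqref{G1} and \eqref{G2}.

Finally, \eqref{fast} gives $\sum_{t<n}|\delta_MP_+\lambda_t|/\sigma_t\preceq\|x(\delta)\|$. This bounds the contribution of $\delta_MP_+\lambda$ to \eqref{G3}. It also shows that $\|x^\flat(\delta)\|\preceq\|x(\delta)\|$, so \eqref{flat} bounds the rest.

\subsection{Proof of Lemma \ref{lem:pred}}

Let $l_n^0$ be the quasi-log-likelihood evaluated at the true intensities $\lambda_t$. Since $\Delta_t(\theta_0)=A_0^t\Delta_0$ decays geometrically,
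\begin{equation}\label{basic}
l_n(\hat\theta)-l_n^0\ge l_n(\theta_0)-l_n^0=O^*(1).
\end{equation}
By \eqref{filter}, it is enough to bound $\|\Delta(\hat\theta)\|_*$.

\emph{The case $\rho\le1$.} We use the Hellinger-distance argument, as in \cite{vdG}. Put
\[
\Lambda_n(\theta)=l_n(\theta)-l_n^0+\sum_{t=1}^n\sum_{i=1}^p\Bigl(\sqrt{\lambda_{i,t}(\theta)}-\sqrt{\lambda_{i,t}}\Bigr)^2 .
\]
Each summand $\psi_{i,t}$ of $\Lambda_n(\theta)$ satisfies $\E(e^{\psi_{i,t}/2}\mid\F_{t-1})=1$, by the Poisson generating function. H\"older's inequality across the $p$ components gives $\E\exp\{\Lambda_n(\theta)/(2p)\}\le1$, whatever the copula.

The set $\Theta$ has an $n^{-4}$-net whose size is polynomial in $n$. By Markov's inequality and the Borel--Cantelli lemma, eventually $\Lambda_n\le C\log n$ on this net. Moreover, $\lambda_t(\theta)-\lambda_t(\tilde\theta)\preceq s_t|\theta-\tilde\theta|$, and the derivative of $\psi_{i,t}$ with respect to $\lambda_{i,t}(\theta)$ is $O^*(1)$ by Proposition~\ref{prop:growth}. So $\Lambda_n$ has Lipschitz constant $O^*(n^3)$, and eventually $\sup_\Theta\Lambda_n\le C\log n$.

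By \eqref{basic}, the double sum in $\Lambda_n(\hat\theta)$ is $O^*(1)$. Since $\lambda_{i,t}(\hat\theta)\preceq s_t$, we obtain $\|\Delta(\hat\theta)\|_*\preceq1$.

\emph{The case $\rho>1$.} With $w_{i,t}=\Delta_{i,t}(\theta)/\lambda_{i,t}$,
\[
l_n(\theta)-l_n^0=\langle\Delta,\eps\rangle-\sum_{t=1}^n\sum_{i=1}^pY_{i,t}\{w_{i,t}-\log(1+w_{i,t})\}.
\]
By Proposition~\ref{prop:growth}, $K^{-1}\le1+w_{i,t}\le K$ and $Y_{i,t}/\lambda_{i,t}\to1$. Hence, uniformly on $\Theta$ and without using (R),
\begin{equation}\label{quad}
-K\|\Delta\|_*^2-K\le l_n(\theta)-l_n^0-\langle\Delta,\eps\rangle\le-K^{-1}\|\Delta\|_*^2+K .
\end{equation}
By \eqref{error}, \eqref{G3} and \eqref{filter}, $\langle\Delta,\eps\rangle\preceq1+\|\Delta\|_*$. Combining this with \eqref{basic} and \eqref{quad} proves the lemma.

\subsection{Proof of Theorem \ref{thm:main}}

Write $\hat\delta=\hat\theta-\theta_0$ and $\hat\Delta=\Delta(\hat\theta)$.

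\emph{Part 1.} Lemma~\ref{lem:pred} and \eqref{G1} give the rate for $\hat\vartheta$, and for $\hat\theta$ if $\rho<1$. They also give $\hat\delta_Mv\preceq1/a_n$. The spectral radius of the positive matrix $M+\hat\delta_M$ lies between the smallest and the largest of the numbers $\rho+(\hat\delta_Mv)_i/v_i$. This proves the second rate.

\emph{Part 2.} The derivative of $\lambda_t(\theta)$ at $\hat\theta$ in the direction $\delta$ is the sequence $\dot\lambda(\delta)=F_{\hat A}\{x(\delta)+\delta_A\hat\Delta\}$. By part 1, Lemma~\ref{lem:pred}, \eqref{filter} and \eqref{G1},
\begin{equation}\label{lin}
\begin{gathered}
\|\dot\lambda(\delta)-Fx(\delta)\|_*\preceq n^{-1/2}\|x(\delta)\|,\\
\|\hat\Delta-(\hat A^t\Delta_0)_t-Fx(\hat\delta)\|_*\preceq n^{-1/2}.
\end{gathered}
\end{equation}
Fix $h\in\T$. Then $\|x(h)\|\preceq\sqrt n$ and $\dot\lambda_t(h)\preceq\sigma_t$. Eventually $h^TS_n(\hat\theta)=0$, because $\hat\theta$ is interior if $\rho<1$, while $h_d=0$ and $\hat\vartheta$ is interior if $\rho\ge1$. In this equation insert the coordinatewise identity
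\[
\frac{Y}{\lambda+\hat\Delta}-1=\frac{\eps-\hat\Delta}{\lambda}-\frac{\eps\hat\Delta}{\lambda^2}+\frac{Y\hat\Delta^2}{\lambda^2(\lambda+\hat\Delta)} .
\]
The last term contributes $O^*(\|\hat\Delta\|_*^2)=O^*(1)$.

If $\rho\ge1$, the middle term contributes $O^*(\sum_{t\le n}|\hat\Delta_t|/s_t)=O^*(n^{1/2-\eta})$. If $\rho<1$, \eqref{lin} lets us replace $\dot\lambda(h)$ and $\hat\Delta$ in that contribution by $Fx(h)$ and $Fx(\hat\delta)$, at a cost $O^*(1)$. The result is linear in $\hat\delta$, with coefficients that are $O^*(\sqrt n)$ by Lemma~\ref{lem:mart}. It is therefore $O^*(1)$. In every regime,
\begin{equation}\label{score}
\langle\dot\lambda(h),\eps\rangle-\langle\dot\lambda(h),\hat\Delta\rangle\preceq n^{1/2-\eta}.
\end{equation}

By \eqref{error}, apart from a term bounded by $Cq^t$,
\[
\dot\lambda_t(h)-(Fx(h))_t=\sum_{j=1}^t\bigl\{\Phi_jx_{t-j}(h)+\tilde\Phi_jx_{t-j}(\hat\delta)\bigr\}.
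\]
The random matrices here do not depend on $t$, and they satisfy $\Phi_j\preceq n^{-1/2}q^j$ and $|\tilde\Phi_j|\le Cq^j$. Thus \eqref{G3} gives
\[
\langle\dot\lambda(h),\eps\rangle=\langle Fx(h),\eps\rangle+O^*(1).
\]
By \eqref{lin} and \eqref{G2},
\[
\langle\dot\lambda(h),\hat\Delta\rangle=\langle Fx(h),Fx(\hat\delta')\rangle+O^*(n^{1/2-\eta}).
\]
Substitute these in \eqref{score}, and let $h$ run through a basis of $\T$. Lemma~\ref{lem:T} and the Cram\'er--Wold device give $\sqrt n\,\hat\delta'\xrightarrow{d}N(0,\Omega)$. The $\vartheta$-part of $\hat\delta''$ is $O^*(n^{-1/2-\eta})$ by \eqref{G1}, so part 2 follows.

\emph{Part 3.} By Lemma~\ref{lem:pred}, $Y_t-\lambda_t(\hat\theta)\preceq\sigma_t$. Also $\|x\|\preceq\|Fx\|_*$ for every sequence $x$, because $x_t=(Fx)_{t+1}-A_0(Fx)_t$. Hence \eqref{lin} gives, uniformly in $\delta$,
\begin{equation}\label{sand1}
\|x(\delta)\|^2\preceq\delta^T\hat H_n\delta,\qquad \delta^T\hat G_n\delta\preceq\|x(\delta)\|^2 .
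\end{equation}
By \eqref{G1}, $\hat H_n$ is eventually invertible. Next, $D_t^{-1}(\hat\theta)-D_t^{-1}\preceq|\hat\Delta_t|/s_t^2$. With \eqref{lin} this yields, for $h\in\T$,
\begin{equation}\label{sand2}
h^T\hat H_n\delta=\langle Fx(h),Fx(\delta)\rangle+O^*(|h|\,\|x(\delta)\|).
\end{equation}
The same bounds show that the squared differences between $h^T\zeta_t(\hat\theta)$ and $(Fx(h))_t^TD_t^{-1}\eps_t$ sum to $O^*(|h|^2)$. By Lemma~\ref{lem:T}, $n^{-1}h^T\hat G_nh\to h^TGh$ on $\T$.

Fix a vector $w$, whose $d$-part is zero if $\rho\ge1$. Take $\delta=\sqrt n\,\hat H_n^{-1}w$, so that $w^T\hat\Omega_nw=\delta^T\hat G_n\delta$. By \eqref{sand1} and \eqref{G1},
\[
\|x(\delta)\|^2\preceq\sqrt n\,w^T\delta\preceq\|x(\delta)\|,
\]
and so $\|x(\delta)\|\preceq1$. For fixed $h\in\T$, \eqref{sand2} and \eqref{G2} now give
\[
\langle Fx(h),Fx(\delta')\rangle=\sqrt n\,h^Tw+O^*(n^{1/2-\eta}).
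\]
Hence $\sqrt n\,\delta'\to H^{-1}w_\T$, where $w_\T$ is the orthogonal projection of $w$ onto $\T$. By the same estimates,
\[
\|x(\delta'')\|^2\preceq(\delta'')^T\hat H_n\delta''=\sqrt n\,w^T\delta''-(\delta')^T\hat H_n\delta''\preceq n^{-\eta}.
\]
Thus $(\delta'')^T\hat G_n\delta''\to0$ by \eqref{sand1}. Since $\hat G_n$ is positive semidefinite,
\[
w^T\hat\Omega_nw\to w_\T^TH^{-1}GH^{-1}w_\T=w^T\Omega w .
\]
Finally, $\T$ contains $(0,-\Psi,\Psi)$ for every matrix $\Psi$. A nonzero $w$ supported on the $A$-coordinates alone, or on the $B$-coordinates alone, therefore has $w_\T\ne0$ and $w^T\Omega w>0$.

\subsection{Proof of Theorem \ref{thm:incons}}

Since (R) fails, $\rho>1$. We fix a sample path on which the almost sure bounds above hold. From the proofs of Lemmas~\ref{lem:geom} and \ref{lem:pred} we use only \eqref{flat}, \eqref{ell1}, \eqref{sep} and \eqref{quad}, none of which requires (R).

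\emph{An upper bound.} For $\theta\in\Theta$ put $\delta=\theta-\theta_0$ and $\phi_t=\delta_MM^tZ$. Then
\[
x(\delta)=x^\flat(\delta)+\phi+\delta_MR .
\]
By \eqref{approx}, $\|x(\delta)-\delta_MQ\lambda\|\preceq\sqrt n$. Using \eqref{sep}, $\|R\|\le K\sqrt n$ and \eqref{filter}, we get
\[
\|x^\flat(\delta)\|+\|\phi\|\preceq\|\Delta\|_*+\sqrt n .
\]
In $\langle\Delta,\eps\rangle$, bound the contribution of $x^\flat(\delta)$ by \eqref{flat}, that of $\phi$ by \eqref{ell1}, and that of $\delta_MR$ by the Cauchy--Schwarz inequality. This gives
\[
|\langle\Delta,\eps\rangle|\le K_1|\delta_M|n+O^*(\|\Delta\|_*+\sqrt n),
\]
where $K_1\ge1$ does not depend on $n$ or $\theta$. By \eqref{quad}, uniformly on $\Theta$,
\begin{equation}\label{upper}
l_n(\theta)-l_n^0\le K_1|A+B-M|\,n+O^*(\sqrt n).
\end{equation}

\emph{A lower bound.} Some eigenvalue $\mu$ with $|\mu|^2>\rho$ has two independent left eigenvectors. It therefore has a left eigenvector $w$, depending on the path, with $w^TZ=0$. For $a\in\mathbb C^p$ let $\Psi=\mathrm{Re}(aw^T)$. Then $\Psi=\Psi P_+$ and $\Psi\lambda_t=\Psi R_t$. By \eqref{endo}, the convergence $s_tD_t^{-1}\to V^{-1}$, and dominated convergence over the lags,
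\begin{align*}
\frac1n\langle F(\Psi R),\eps\rangle&\to-\mathrm{Re}\sum_{j\ge1}\mu^{-j-1}w^TB_0\Gamma V^{-1}A_0^{j-1}a\\
&=-\mathrm{Re}\bigl\{\mu^{-1}w^TB_0\Gamma V^{-1}(\mu I-A_0)^{-1}a\bigr\}.
\end{align*}
By (I1) and (I2), $w^TB_0\Gamma\ne0$. We may thus choose $a$ so that the limit equals one.

For small $\tau>0$, any $d\in\Theta_d$ and any $A$ with $|A-A_0|\le\tau$, the point $\theta_\tau=(d,\,A,\,M-A+\tau\Psi)$ belongs to $\Theta$. For $\delta=\theta_\tau-\theta_0$ we have $|\delta_B|\le K\tau$ and
\[
x(\delta)=x^\flat(\delta)+\tau\Psi R,\qquad x_t^\flat(\delta)=\delta_d+\delta_B\eps_t .
\]
By \eqref{flat} and the version of \eqref{filter} without logarithms,
\[
\|\Delta(\theta_\tau)\|_*\le K(1+\tau\sqrt n),\qquad \langle\Delta(\theta_\tau),\eps\rangle\ge(\tau-K\tau^2)n-o(n),
\]
where $K$ does not depend on $\tau$. Fix $\tau$ sufficiently small. Then \eqref{quad} gives, for large $n$ and uniformly in such $d$ and $A$,
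\begin{equation}\label{lower}
l_n(\theta_\tau)-l_n^0\ge\tau n/2 .
\end{equation}

\emph{Conclusion.} Put $\epsilon=\tau/(4K_1)$. By \eqref{upper}, for large $n$ every $\theta\in\Theta$ with $|A+B-M|\le\epsilon$ satisfies $l_n(\theta)-l_n^0\le\tau n/3$. By \eqref{lower}, no such point maximizes $l_n$. This proves part 1.

If $|A-A_0|+|B-B_0|\le\epsilon$, the point $\theta_\tau$ with the same $d$ and $A$ has $l_n(\theta_\tau)>l_n(\theta)$. For fixed $d$ and $A$, the intensity $\lambda_t(\theta)$ is affine in $B$, so $l_n$ is concave on the positive matrices $B$. Its gradient with respect to $B$ therefore cannot vanish at $\theta$. This proves part 2.

\begin{thebibliography}{99}

\bibitem{AF} Ahmad, A. and Francq, C. (2016). Poisson QMLE of count time series models. \emph{J. Time Ser. Anal.} 37, 291--314.

\bibitem{ALYZ} Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

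\bibitem{Arm} Armillotta, M. (2023). Two-stage weighted least squares estimator of multivariate non-negative observation-driven models. arXiv:2310.13487.

\bibitem{ArF} Armillotta, M. and Fokianos, K. (2021). Count network autoregression. arXiv:2104.06296.

\bibitem{BC} Barreto-Souza, W. and Chan, N. H. (2024). Nearly unstable integer-valued ARCH process and unit root testing. \emph{Scand. J. Statist.} 51, 402--424.

\bibitem{DNT} Debaly, Z. M., Neumann, M. H. and Truquet, L. (2023). Mixing properties of nonstationary multivariate count processes. arXiv:2311.10692.

\bibitem{DT} Debaly, Z. M. and Truquet, L. (2019). Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.

\bibitem{DT2} Debaly, Z. M. and Truquet, L. (2021). Multivariate time series models for mixed data. arXiv:2104.01067.

\bibitem{DFST} Doukhan, P., Fokianos, K., St{\o}ve, B. and Tj{\o}stheim, D. (2017). Multivariate count autoregression. arXiv:1704.02097. Revised version in \emph{Bernoulli} 26 (2020), 471--499. Theorem numbers refer to the 2017 version.

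\bibitem{FZ} Francq, C. and Zako\"{\i}an, J.-M. (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80, 821--861.

\bibitem{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{JR} Jensen, S. T. and Rahbek, A. (2004). Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20, 1203--1226.

\bibitem{KS} Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37, 1463--1481.

\bibitem{KP} K\"ormendi, K. and Pap, G. (2015). Statistical inference of 2-type critical Galton--Watson processes with immigration. arXiv:1502.04900.

\bibitem{LW82} Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.

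\bibitem{LW83} Lai, T. L. and Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{J. Multivariate Anal.} 13, 1--23.

\bibitem{Lu} Lu, Y. (2026). Drift inference for unit-root Galton--Watson processes with immigration. arXiv:2609.17999.

\bibitem{Mi} Michel, J. (2020). The limiting distribution of a non-stationary integer valued GARCH(1,1) process. \emph{J. Time Ser. Anal.} 41, 351--356.

\bibitem{Ni} Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: strong consistency and lag order determination. Working paper 2008-W14, Nuffield College, Oxford.

\bibitem{PM} Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory} 29, 808--837.

\bibitem{SR} Sarkar, T. and Rakhlin, A. (2018). Near optimal finite time identification of arbitrary linear dynamical systems. arXiv:1812.01251.

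\bibitem{vdG} van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.

\bibitem{WW} Wei, C. Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. \emph{Ann. Statist.} 18, 1757--1773.

\end{thebibliography}

\end{document}
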